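# Smooth Implicit Functions for Degenerate Systems of Inequalities Satisfying an Error Bound

Claude

*Autonomous unpublished manuscript*

## PREFACE

A model is often specified by inequalities: capacities in a network, mass balances and sign conditions in a chemical mixture, a ceiling on cost. The inequalities contain parameters, and one would like a solution that can be differentiated with respect to them. Calculus supplies one if there is room to spare, or if the tight inequalities amount to independent equations. In many models neither is so. Constraints are redundant, the tight ones change with the parameters, and the set of solutions may shrink to a point and open out again.

This report shows that a continuously differentiable solution still exists locally, provided the data are smooth and approximate solutions lie uniformly close to exact ones, in a sense made precise below. It also determines how the smoothness of the solution depends on that closeness.

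## SUMMARY

A system of inequalities in unknowns $y$ and parameters $p$ is studied near one of its solutions. The distance from $y$ to the solution set is assumed to be at most a constant times the power $\alpha$ of the constraint violation, uniformly for $p$ in a full neighborhood. No other constraint qualification is imposed.

If $\alpha=1$, then $C^1$ data admit a local $C^1$ solution, and $C^{1,1}$ data a local $C^{1,1}$ solution. This includes conic and infinite systems. A $C^2$ solution need not exist. If the system is finite and its solution is unique, the solution is as smooth as the data: $C^k$, $C^\infty$, or analytic.

If $1/2<\alpha<1$, then $C^{1,1}$ data admit a solution with smoothness of order $2\alpha$. For a finite $C^\infty$ system with a unique solution, the order is $\alpha/(1-\alpha)$. Both orders are best possible under their hypotheses. At $\alpha=1/2$ there need be no differentiable solution.

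## CONTENTS

I. INTRODUCTION
II. THE HYPOTHESIS, AND MOTIVATION OF THE RESULTS
III. PROOFS FOR GENERAL SYSTEMS
IV. FINITE SYSTEMS WITH A UNIQUE SOLUTION
V. OPTIMIZATION PROBLEMS AND EXAMPLES
Appendix: AN IMPLICIT FUNCTION THEOREM FOR SEMICONVEX FUNCTIONS
REFERENCES

## I. INTRODUCTION

The classical implicit function theorem gives a solution of a system of equations that is as smooth as the equations. We seek its counterpart for a system

$$F_i(y,p)\ge 0,\qquad i=1,\dots,r, \tag{1}$$

with unknowns $y\in E^n$ and parameters $p\in E^m$. An equation counts as two inequalities.

Bigelow and Shapiro (Ref. 1, Appendix) asked whether a solution $y(p)$ of (1) is differentiable, and how its derivatives can be found. They proved that it has a one-sided derivative in any direction for which the linearized inequalities have exactly one solution. That theorem concerns a given solution, at one point, to first order. It leaves open whether the system has a solution that is smooth on a neighborhood, and how many derivatives can be expected. We answer these questions for systems satisfying a uniform error bound.

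Section II states the hypothesis and explains the results informally. Section III constructs differentiable solutions without assuming uniqueness. Section IV obtains higher derivatives for finite systems with a unique solution, and shows how to compute them. Section V treats optimization problems and gives examples that mark the limits of each theorem. The main construction, which is of independent interest, is in the Appendix.

The linear error bound holds for solvable linear systems with a fixed matrix (Hoffman, Ref. 2), under Robinson's regularity condition (Ref. 3), and under various weaker conditions (Refs. 4 and 5). It is now called Robinson stability, and it is known to make the solution *set* locally Lipschitzian. Reference 6 surveys the related theory of continuous selections. For one unknown, our $C^{1,1}$ theorem is essentially Ilmanen's lemma, which inserts a $C^{1,1}$ function between a semiconvex and a semiconcave one (Ref. 7; see Ref. 8 for other moduli). The Appendix extends that lemma, locally, to any number of unknowns and to nonconvex solution sets. For linear systems, the closest result we know is Krylov's (Ref. 9): a polytope-valued map with bounded second derivatives has barycentric coordinates with Lipschitz square roots. References 10–12 give tests for whether a family of convex sets has a smooth selection. Our use of induction inside a Whitney decomposition follows the pattern of Ref. 10.

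## II. THE HYPOTHESIS, AND MOTIVATION OF THE RESULTS

By a *general system* we mean a condition $F(y,p)\in K$, where $K$ is a closed convex subset of a Banach space. This includes matrix inequalities and infinite families of inequalities. By a *finite system* we mean (1), with the maximum norm on $E^r$. Let $F$ be defined near a solution $z_0=(y_0,p_0)$, and put

$$Y(p)=\{y\mid F(y,p)\in K\},\qquad \operatorname{res}(y,p)=\operatorname{dist}(F(y,p),K).$$

Our hypothesis is that, for some $\kappa>0$ and $0<\alpha\le1$,

$$\operatorname{dist}(y,Y(p))\le\kappa\,\operatorname{res}(y,p)^\alpha\quad\text{for all }(y,p)\text{ near }z_0. \tag{2}$$

In particular, the system is solvable for every $p$ near $p_0$.

A *branch* is a function $y(p)\in Y(p)$ defined near $p_0$. We say that branches of some class exist *near $y_0$* if every neighborhood of $y_0$ contains the values of such a branch. One cannot insist on $y(p_0)=y_0$, as the system $y\ge p,\ y\ge-p$ shows at the origin. We say that the solution is *unique* if some neighborhood of $y_0$ contains exactly one point of $Y(p)$ for each $p$ near $p_0$.

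A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. A map is $C^{1,\omega}$ if its derivative has, locally, a multiple of $\omega$ as a modulus of continuity. The moduli $t$ and $t^a$ give the classes $C^{1,1}$ and $C^{1,a}$. Every $C^1$ map on a finite-dimensional domain is, near any given point, $C^{1,\omega}$ for some $\omega$.

The rest of this section is informal.

Take two solutions $(y,p)$ at distance $h$ from each other. Their midpoint violates the constraints by $O(h^2)$, so by (2) it is within $O(h^{2\alpha})$ of a solution. This suggests second differences of order $h^{2\alpha}$, and so differentiability when $\alpha>1/2$. The difficulty is to choose the points consistently when $Y(p)$ is curved and changes its dimension.

Finite systems are more rigid. Suppose that a scalar $y(p)$ is both the largest of finitely many smooth lower bounds and the smallest of finitely many smooth upper bounds. In any ball, one upper bound and one lower bound agree on a fixed fraction of the volume. Being nearly polynomials, they nearly agree on the whole ball. So $y$, which lies between them, is nearly a polynomial.

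In general, suppose $y$ is within $A$ of a polynomial on a ball of radius $h$. Linearizing about that polynomial and freezing the gradients costs $O(hA)$ in the residual. The preceding argument then suggests $A\le C(hA)^\alpha$, or $A\le Ch^{\alpha/(1-\alpha)}$. For instance,

$$0\le y\le p^2,\qquad py\ge0,\qquad p(y-p^2)\ge0$$

has the unique solution $y=\max(p,0)^2$. Its linearization is uniquely solvable at every point, but (2) holds at the origin only up to $\alpha=2/3$. The predicted order is 2, and indeed the second derivative jumps.

The results are collected below.

| Exponent in (2) | General system, $F\in C^{1,1}$ | Finite system, unique solution, $F\in C^\infty$ |
|---|---|---|
| $\alpha=1$ | Some branch is $C^{1,1}$ | The solution is $C^\infty$ |
| $1/2<\alpha<1$ | Some branch is $C^{1,2\alpha-1}$ | The solution has smoothness of order $\alpha/(1-\alpha)$ |
| $\alpha=1/2$ | There may be no continuous branch | The solution may fail to be Lipschitz |

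## III. PROOFS FOR GENERAL SYSTEMS

Fix a modulus $\omega$, and write $\Omega(t)=t\,\omega(t)$ and $t_+=\max(t,0)$. Call a function $\rho$ on a convex set *$L$-semiconvex* if it is $L$-Lipschitz and each $z$ admits a vector $\xi$ with $|\xi|\le L$ and

$$\rho(z')\ge\rho(z)+\xi\cdot(z'-z)-L\,\Omega(|z'-z|)\quad\text{for all }z'. \tag{3}$$

This property is preserved, with controlled constants, by sums, maxima and positive multiples. It is also preserved by substituting a map whose derivative is bounded and has modulus $C\omega$.

**LEMMA 1.** Let $\varphi\ge0$ be semiconvex near $z_0$, with $\varphi(z_0)=0$. Suppose that for every $(y,p)$ near $z_0$ there is $y'$ with $\varphi(y',p)=0$ and $|y'-y|\le\kappa\varphi(y,p)$. Then the equation $\varphi=0$ has $C^{1,\omega}$ branches near $y_0$. If a matrix $X$ satisfies

$$\varphi(y_0+Xv,\ p_0+v)=O(\Omega(|v|)),$$

there is such a branch with $y(p_0)=y_0$ and $Dy(p_0)=X$.

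*Proof.* Multiplying $\varphi$ by $\kappa$, we may take $\kappa=1$. For the first assertion put $X=0$ and $\mu(u)=1$. For the second put $\mu(u)=\int_0^{|u|}\omega(t)\,dt$. By concavity of $\omega$, this function is $C^{1,\omega}$ and lies between $\Omega(|u|)/2$ and $\Omega(|u|)$.

Let $\psi$ be a smooth, compactly supported map of $E^n$ into a small ball, equal to the identity near $0$. For $u$ in the open unit ball $B$ and small $\delta>0$, set

$$\varphi_\delta(x,u)=\varphi(y_0+\delta Xu+\psi(x),\ p_0+\delta u).$$

These functions are semiconvex on $E^n\times B$, uniformly in $\delta$, and $\varphi_\delta(0,u)\le C\delta\mu(u)$.

Take a smooth $\chi$ with $0\le\chi\le1$, equal to 1 near $0$ and to 0 outside $\frac12B$. Put

$$\beta=2C\delta\mu\chi,\qquad \rho=2\big(\varphi_\delta-C\delta\mu(1-\chi)\big)_+ .$$

Then $\rho(0,u)\le\beta(u)$. For small $\delta$, the assumed error bound and Lemma A1 of the Appendix give hypothesis (ii) of Theorem A2. That theorem supplies a $C^{1,\omega}$ map $\sigma$ with $\rho(\sigma(u),u)=0$ and $|\sigma|\le4C\delta\mu$.

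Near $u=0$ we have $\chi=1$. Hence $y(p_0+\delta u)=y_0+\delta Xu+\sigma(u)$ is the required branch. Q.E.D.

**THEOREM 2.** Let a general system with $F\in C^{1,\omega}$ satisfy (2) with $\alpha=1$.

(i) There are $C^{1,\omega}$ branches near $y_0$.

(ii) Suppose the system is finite, and let $I=\{i\mid F_i(z_0)=0\}$. There is a $C^{1,\omega}$ branch with $y(p_0)=y_0$ and $Dy(p_0)=X$ if and only if

$$\frac{\partial F_i}{\partial y}(z_0)\,X+\frac{\partial F_i}{\partial p}(z_0)=0,\qquad i\in I. \tag{4}$$

*Proof.* The distance to $K$ is convex and has a subgradient of norm at most 1 at every point. Hence $\operatorname{res}$ is semiconvex near $z_0$, and Lemma 1 gives (i).

Equation (4) is necessary because $F_i(y(p),p)$ has a minimum at $p_0$ for $i\in I$. Conversely, (4) and Taylor's formula give $\operatorname{res}(y_0+Xv,p_0+v)=O(\Omega(|v|))$, so Lemma 1 applies. Q.E.D.

The equations (4), and their necessity, appear in Corollary 5 of Ref. 1. The converse stated there, that unique solvability of (4) makes a given solution differentiable, needs an additional hypothesis. The system $y\ge p,\ y^3\ge0,\ y^2=p^2$ has the unique solution $|p|$, although at the origin (4) has the unique solution $X=1$. Theorem 2 shows that (2) with $\alpha=1$ suffices for a converse.

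**THEOREM 3.** Let a general system with $F\in C^{1,1}$ satisfy (2) with $1/2<\alpha<1$. Then there are $C^{1,2\alpha-1}$ branches near $y_0$.

*Proof.* Put $\gamma=2\alpha$ and $G=\{(y,p)\mid y\in Y(p)\}$. We shall describe $G$ by a new function that satisfies a linear error bound.

Let $W$ be a small closed ball about $z_0$. Take $z,z'\in G\cap W$, with parameters $p,p'$. Their midpoint has residual at most $C|z-z'|^2$, since $K$ is convex. By (2), some point of $G$ with the same parameter as the midpoint lies within $C|z-z'|^\gamma$ of it.

Keep $z$ fixed and repeat this operation, starting from $z^0=z'$. We obtain points $z^j\in G$ with parameters $p+2^{-j}(p'-p)$. The distances $d_j=|z^j-z|$ satisfy $d_{j+1}\le d_j/2+Cd_j^\gamma$. For small $W$ this gives first $d_j\le(3/4)^jd_0$, and then

$$2^jd_j\le d_0\prod_l\big(1+2Cd_l^{\gamma-1}\big)\le2d_0 .$$

Successive vectors $2^j(z^j-z)$ therefore differ by at most $C2^{-j(\gamma-1)}d_0^\gamma$. Summing,

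$$|2^j(z^j-z)-(z'-z)|\le C_0|z'-z|^\gamma\quad\text{for all }j. \tag{5}$$

Fix a small $\delta>0$. Given $z=(y,p)\in G$ near $z_0$ and $0<|v|\le\delta$, choose $j$ with $\delta/2<2^j|v|\le\delta$. By (2), there is $z'\in G\cap W$ with parameter $p+2^jv$ and $|z'-z|\le C\delta^\alpha$. The corresponding $z^j$ has parameter $p+v$ and lies within $C\delta^{\alpha-1}|v|$ of $z$. Applying this to a nearest point of $G$, we get

$$\operatorname{dist}(y,Y(p))\le C\operatorname{dist}((y,p),G)\quad\text{near }z_0. \tag{6}$$

(Compare the open mapping theorem for paraconvex maps in Ref. 13.)

Call a pair $(a,\nu)$ *admissible* if $a\in G\cap W$, $|\nu|\le1$, and $\nu\cdot(z'-a)\le C_0|z'-a|^\gamma$ for all $z'\in G\cap W$. These pairs form a compact set. Define

$$\varphi(z)=\max_{(a,\nu)}\big(\nu\cdot(z-a)-C_0|z-a|^\gamma\big)_+ .$$

This function vanishes on $G\cap W$ and is semiconvex on $W$ with modulus $t^{\gamma-1}$.

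Let $z\notin G$ be near $z_0$. Let $a$ be a nearest point of $G$, and put $d=|z-a|$ and $\nu=(z-a)/d$. For $z'\in G\cap W$, form the points $z^j$ with base point $a$. Since $|z-z^j|\ge d$,

$$\nu\cdot2^j(z^j-a)\le 2^j|z^j-a|^2/(2d)\longrightarrow0 .$$

By (5), the pair $(a,\nu)$ is admissible. Hence $\varphi(z)\ge d-C_0d^\gamma\ge d/2$.

Thus $\varphi$ vanishes exactly on $G$ near $z_0$, and by (6) it satisfies the hypothesis of Lemma 1. Q.E.D.

## IV. FINITE SYSTEMS WITH A UNIQUE SOLUTION

**THEOREM 4.** Let a finite system have a unique solution $y(p)$ and satisfy (2) with $\alpha=1$. If $F$ is $C^k$, $1\le k\le\infty$, or real analytic, then so is $y$ near $p_0$.

*Proof.* By (2), $y$ is Lipschitz. Let $I(p)$ be the set of constraints active at $(y(p),p)$. Apply (2) at $y(p)+td$ and let $t\to0^+$. This gives

$$\max_{i\in I(p)}\Big(-\frac{\partial F_i}{\partial y}(y(p),p)\,d\Big)\ge|d|/\kappa\quad\text{for all }d. \tag{7}$$

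For each index set $J$, let $P_J$ be the closure of the interior of $\{p\mid I(p)=J\}$. In any open set, $I(p)$ is locally constant at a point where it has fewest elements. So the finitely many closed sets $P_J$ have dense union, and hence cover a neighborhood of $p_0$.

Fix $\bar p\in P_J$. By continuity, (7) holds at $\bar p$ with $J$ in place of $I(\bar p)$. In particular, $n$ of the gradients indexed by $J$ are independent. Solve those $n$ equations by the classical implicit function theorem. The result is a $C^k$ map $\eta$, defined near $\bar p$, which agrees with $y$ on $P_J$.

For $i\in J$ put $g_i(p)=F_i(\eta(p),p)$. These functions vanish on $P_J$ near $\bar p$. So do their derivatives through order $k$, because $P_J$ is the closure of an open set.

Now let $p$ be any point near $\bar p$, and put $d=y(p)-\eta(p)$. By (7) at $\bar p$ and the mean value theorem, some $i\in J$ satisfies

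$$0\le F_i(y(p),p)\le g_i(p)-|d|/(2\kappa).$$

Hence

$$|y(p)-\eta(p)|\le2\kappa\max_{i\in J}|g_i(p)|. \tag{8}$$

In the analytic case the $g_i$ vanish identically, so $y=\eta$ near $\bar p$.

Otherwise it suffices to take $k$ finite. By (8), at each $p'\in P_J$ near $\bar p$, the function $y$ has the same Taylor expansion of order $k$ as $\eta$. The remainder is $o(|p-p'|^k)$ uniformly in $p'$. Thus $y$ has such an expansion at every point, with locally uniform remainder. Its coefficients are continuous on each of the closed sets $P_J$, and so are continuous. A function with these two properties is $C^k$, by the converse of Taylor's theorem (Ref. 14). Q.E.D.

The derivatives can be computed without knowing $J$. Fix a direction $\dot p$, and let $y_j$ be the coefficient of $t^j$ in $y(p_0+t\dot p)$, where $1\le j\le k$. The coefficient of $t^j$ in $F_i(y(p_0+t\dot p),p_0+t\dot p)$ has the form $\frac{\partial F_i}{\partial y}(z_0)\,y_j+c_{ij}$, with $c_{ij}$ determined by $y_0,\dots,y_{j-1}$. Let $I_j$ consist of those $i$ for which all earlier coefficients vanish. Then $y_j$ is the only solution of the linear inequalities

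$$\frac{\partial F_i}{\partial y}(z_0)\,y_j+c_{ij}\ge0,\qquad i\in I_j. \tag{9}$$

It is a solution because the constraints hold for $t>0$. For uniqueness, take $J$ with $p_0\in P_J$. By (8), $J\subset I_j$ and $y_j$ gives equality on $J$. Then (7), for $J$, excludes any other solution. For $j=1$, (9) is the linearized system of Ref. 1.

Uniqueness can be relaxed to constancy of dimension. At a solution $(y,p)$, let $T(y,p)$ be the cone of vectors $d$ with $\frac{\partial F_i}{\partial y}d\ge0$ for every active $i$.

**COROLLARY 5.** Let a finite system satisfy (2) with $\alpha=1$. Suppose $T(y,p)$ has the same dimension at all solutions near $z_0$. If $F$ is $C^k$, $1\le k\le\infty$, or real analytic, then there are branches of the same class near $y_0$.

*Proof.* In a small open neighborhood of $y_0$, choose $y^*\in Y(p_0)$ with fewest active constraints. These constraints remain active at nearby points of $Y(p_0)$. By (2), each vector in $T^*=T(y^*,p_0)$ is tangent to $Y(p_0)$. So $T^*$ is the common kernel of the active gradients.

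Write $y=y^*+x+x'$, with $x\in T^*$ and $x'\perp T^*$. Regard $x'$ as the unknown and $(x,p)$ as the parameter. Near $(y^*,p_0)$, the Lipschitz constant of $\operatorname{res}$ in $x$ is at most $1/(2\kappa)$. Moving to a nearest solution and then restoring $x$ therefore at least halves the residual. Iterating, we see that the new system satisfies (2) with $\alpha=1$ and constant $2\kappa$.

It follows that at each nearby solution, $T(y,p)$ projects onto $T^*$. The dimensions are equal, so $T(y,p)$ contains no nonzero vector perpendicular to $T^*$.

Suppose that $x'$ and $x'+d$ were both small solutions for the same $(x,p)$, with $d\ne0$. By (A.2) of the Appendix, the residual at $x'+td$ is at most $Ct\,\Omega(|d|)$. So a solution of the new system lies within $t|d|/2$ of that point. Letting $t\to0^+$ produces a nonzero vector of $T(y,p)$ perpendicular to $T^*$, a contradiction. Theorem 4 now applies to the new system, and we set $x=0$. Q.E.D.

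For $\alpha<1$ we need a quantitative form of the argument of Sec. II.

**LEMMA 6.** Let $a_1,\dots,a_r\in E^n$, and let $u_1,\dots,u_r$ be polynomials of degree at most $N$ on a ball $B\subset E^m$. Suppose that for each $p\in B$ the polyhedron

$$\Pi(p)=\{d\mid u_i(p)+a_i\cdot d\ge0,\ i=1,\dots,r\}$$

is nonempty and has diameter at most $w$. Then some polynomial map $Q$ of degree at most $N$ satisfies $|d-Q(p)|\le Cw$ for all $p\in B$ and $d\in\Pi(p)$. The constant depends only on $n,m,r,N$.

*Proof.* Fix a coordinate vector $e$. By linear programming duality, the maximum of $e\cdot d$ on $\Pi(p)$ is the least of the numbers $\lambda\cdot u(p)$, where $\lambda$ runs over the vertices of $\{\lambda\ge0\mid\sum\lambda_ia_i=-e\}$. The minimum is the greatest of the numbers $-\mu\cdot u(p)$, where $\mu$ runs over the vertices of $\{\mu\ge0\mid\sum\mu_ia_i=e\}$.

There are at most $4^r$ pairs $(\lambda,\mu)$, and they do not depend on $p$. So for one pair, $0\le(\lambda+\mu)\cdot u\le w$ on a set $E\subset B$ of measure at least $4^{-r}|B|$.

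The Remez inequality of Ref. 15 says that a polynomial $q$ of degree at most $N$ satisfies

$$\sup_B|q|\le(4m|B|/|E|)^N\sup_E|q|.$$

Thus $(\lambda+\mu)\cdot u\le Cw$ on all of $B$. Take $e\cdot Q=\lambda\cdot u$. Q.E.D.

**THEOREM 7.** Let a finite system have a unique solution $y(p)$ and satisfy (2) with $1/2<\alpha<1$. Put $s=\alpha/(1-\alpha)$, and suppose $F\in C^k$ for an integer $k\ge s+1$. Let $\ell$ be the least integer exceeding $s$. Then the differences of order $\ell$ satisfy

$$|\Delta_v^\ell y(p)|\le C|v|^s$$

for $p$ near $p_0$ and small $v$.

This is the definition of the Hölder–Zygmund class of order $s$. If $s$ is not an integer, that class is $C^{\lfloor s\rfloor,\,s-\lfloor s\rfloor}$. If $s$ is an integer, it is contained in $C^{s-1,a}$ for every $a<1$.

*Proof.* By Theorem 3, $y$ is Lipschitz near $p_0$. Fix a center $\bar p$ near $p_0$; no constant below depends on it. Let $\mathcal E_N(h)$ be the error of best uniform approximation to $y$, on the ball of radius $h$ about $\bar p$, by polynomials of degree at most $N$.

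Let $P$ be a best approximation of degree at most $\ell-1$, and put $A=\mathcal E_{\ell-1}(h)$. Then $A\le Ch$, and $|P-y(\bar p)|\le Ch$ on the ball. Let $u_i(p)$ be the result of substituting $(P(p),p)$ into the Taylor polynomial of $F_i$ of degree $k-1$ at $(y(\bar p),\bar p)$. Its degree is at most $N=(k-1)(\ell-1)$. Let $a_i$ be the $y$-gradient of $F_i$ at the same point. For $|d|_\infty\le A$,

$$|F_i(P(p)+d,p)-u_i(p)-a_i\cdot d|\le\eta,\qquad \eta=C(hA+h^k).$$

Consider the polyhedron defined by $|d|_\infty\le A$ and $u_i(p)+\eta+a_i\cdot d\ge0$. It contains $y(p)-P(p)$. Each of its points satisfies $\operatorname{res}(P(p)+d,p)\le2\eta$. By (2) and uniqueness, its diameter is at most $C\eta^\alpha$. Lemma 6 gives

$$\mathcal E_N(h)\le C\big(h\,\mathcal E_{\ell-1}(h)+h^k\big)^\alpha. \tag{10}$$

We next lower the degree, by Marchaud's classical argument. Put $h_j=2^{-j}h_0$, with $h_0$ small and fixed, and

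$$M_l=\max_{j\le l}\mathcal E_N(h_j)/h_j^s .$$

Let $Q_j$ attain $\mathcal E_N(h_j)$, and expand it about $\bar p$. For $1\le j\le l$ we have $|Q_j-Q_{j-1}|\le CM_lh_j^s$ on the ball of radius $h_j$. So on the ball of radius $h_l$, the terms of this difference of degree at least $\ell$ are bounded by $CM_lh_j^s(h_l/h_j)^\ell$. The corresponding terms of $Q_0$ are bounded by $Ch_l^\ell$. Since $\ell>s$, summing and discarding these terms from $Q_l$ gives

$$\mathcal E_{\ell-1}(h_l)\le C(1+M_l)h_l^s. \tag{11}$$

Insert (11) in (10), and use $k\ge s+1$ and $(s+1)\alpha=s$. Since $M_l$ is nondecreasing, the result is $M_l\le C(1+M_l)^\alpha$. Each $M_l$ is finite and $\alpha<1$, so the sequence is bounded. Thus $\mathcal E_{\ell-1}(h)\le Ch^s$. Differences of order $\ell$ annihilate polynomials of lower degree, which gives the assertion. Q.E.D.

## V. OPTIMIZATION PROBLEMS AND EXAMPLES

For linear constraints with a fixed matrix, solvability is the only hypothesis needed.

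**COROLLARY 8.** Let $A$ be a fixed matrix, and let $b$ be $C^{1,\omega}$ on an open set $V\subset E^m$. If $Ax=b(p),\ x\ge0$ is solvable for every $p\in V$, it has a $C^{1,\omega}$ solution on $V$.

*Proof.* Hoffman's theorem (Ref. 2) gives (2) with $\alpha=1$ and a constant depending only on $A$. Theorem 2 gives local solutions. The solution sets are convex, so a partition of unity joins them. Q.E.D.

In particular, a $C^{1,1}$ map of an open set into a polytope has $C^{1,1}$ barycentric coordinates. A nonnegative $C^{1,1}$ function on an open set has a locally Lipschitz square root, so this strengthens the local form of the result of Ref. 9 quoted in Sec. I.

Now let $v(p)$ be the minimum of $f(x,p)$ subject to finitely many constraints $g_i(x,p)\le0$. The minimizers are the solutions of

$$g_i(x,p)\le0,\qquad f(x,p)\le v(p). \tag{12}$$

**COROLLARY 9.** Suppose (12) satisfies (2) with $\alpha=1$ at a minimizer $x_0$ for $p_0$.

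(i) If $f$ and the $g_i$ are $C^{1,\omega}$, there are $C^{1,\omega}$ branches of minimizers near $x_0$ if and only if $v$ is $C^{1,\omega}$ near $p_0$.

(ii) If $f$ and the $g_i$ are $C^k$, $k\ge1$, and the minimizer is unique for $p$ near $p_0$, then it is $C^k$ near $p_0$ if and only if $v$ is.

*Proof.* In one direction use $v(p)=f(x(p),p)$. In the other apply Theorems 2 and 4 to (12). Q.E.D.

The error bound is automatic for a linear program with fixed matrix and costs, provided an optimum exists for all right-hand sides $b(p)$ with $p$ near $p_0$. If $b$ and the value of such a program are $C^1$, it has a $C^1$ optimal solution, however degenerate it may be.

Our theorems do not cover solutions with corners, such as those studied in the body of Ref. 1. They do show what a corner costs. If a unique solution fails to be $C^1$ in every neighborhood of $p_0$, no $C^{1,1}$ system defining it can satisfy (2) with $\alpha>1/2$.

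The following examples, all taken at the origin, show that the conclusions cannot be improved.

**Example 1: Theorem 2 does not extend to $C^2$.** Consider the four inequalities

$$\pm p_1p_2\le y,\qquad y\le p_1^2+\tfrac14p_2^2,\qquad y\le\tfrac14p_1^2+p_2^2 .$$

They are always solvable, and (2) holds with $\alpha=1$. The quadratic Taylor term $Q$ of a $C^2$ branch would satisfy them too. Then $p_1^2+\frac14p_2^2-Q$ would be a nonnegative quadratic form vanishing on both lines $p_2=\pm2p_1$, and so would be zero. By symmetry $Q$ would also equal $\frac14p_1^2+p_2^2$, which is impossible.

**Example 2: Theorem 4 needs a finite system.** Let $f(p)=p|p|$, and impose

$$\pm\big(y-f(a)-f'(a)(p-a)\big)\le(p-a)^2,\qquad -1\le a\le1 .$$

The constraint map is polynomial in $(y,p)$, with values in $C[-1,1]^2$. The point $y=f(p)$ is feasible. Taking $a=p$ shows that it is unique and that (2) holds with $\alpha=1$. It is not $C^2$.

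In the next two examples the parameters are $(t,\tau)$, and $\theta=\exp(-1/\tau^2)$, with $\theta=0$ at $\tau=0$. Every positive power of $\theta$ is a $C^\infty$ function of $\tau$. In both examples the solution is $0$ when $\theta=0$.

**Example 3: the order in Theorem 7 is sharp.** Let $s=\alpha/(1-\alpha)$. For a complex unknown $y$, consider

$$(t+i\theta)\,y=\theta^{s+1},\qquad|\operatorname{Re}y|\le\theta^s,\qquad|\operatorname{Im}y|\le\theta^s .$$

This is a finite $C^\infty$ system, with unique solution $\theta^{s+1}/(t+i\theta)$. Let a point lie at distance $d\le1$ from the solution. If $d\le5\theta^s$, the equation gives a residual of at least $c\theta d\ge c'd^{1/\alpha}$. Otherwise the bounds give a residual of at least $cd$. So (2) holds. Every difference of the solution in $t$, taken at $t=0$ with step $\theta$, is a nonzero constant times $\theta^s$.

**Example 4: the order in Theorem 3 is sharp for $C^{1,1}$ data.** Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le\chi(0)=1$. The system

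$$\theta^{2-2\alpha}y=\theta^2\chi(t/\theta),\qquad|y|\le\theta^{2\alpha}$$

is $C^{1,1}$, with unique solution $\theta^{2\alpha}\chi(t/\theta)$. Separating the cases $d\le4\theta^{2\alpha}$ and $d>4\theta^{2\alpha}$ gives (2) as before. The centered second difference at $t=0$, with step $\theta$, is $-2\theta^{2\alpha}$.

**Example 5: the exponent $1/2$ does not suffice.** For complex $y$ and $p$, the equation $y^2=p$ satisfies (2) with $\alpha=1/2$ and has no continuous branch.

Now take $p$ real, and add $\operatorname{Re}y\ge0$ and $\operatorname{Im}y\ge0$. The solution $y(p)=\sqrt{p_+}+i\sqrt{(-p)_+}$ is unique and is not Lipschitz. Any $y$ lies within $C\operatorname{res}^{1/2}$ of $y(p)$ or of $-y(p)$. In the second case the sign conditions give $|y(p)|\le C\operatorname{res}^{1/2}$. So (2) still holds with $\alpha=1/2$.

## APPENDIX

## AN IMPLICIT FUNCTION THEOREM FOR SEMICONVEX FUNCTIONS

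We use the definition (3). Since $\omega$ is concave and nondecreasing, $c\,\Omega(t)\le\Omega(ct)\le c^2\Omega(t)$ for $c\ge1$. For a $C^1$ map $\sigma$ on a convex set, let $\|\sigma\|$ be the least $L$ such that

$$|D\sigma|\le L,\qquad|D\sigma(p)-D\sigma(p')|\le L\,\omega(|p-p'|).$$

For a ball $B$, let $cB$ be the concentric ball with $c$ times the radius.

Let $\rho$ be $L$-semiconvex. Applying (3) at a convex combination and averaging gives

$$\rho\Big(\sum\tau_iz_i\Big)\le\sum\tau_i\rho(z_i)+L\,\Omega(\operatorname{diam}\{z_i\}), \tag{A.1}$$

$$\rho((1-\tau)z+\tau z')\le(1-\tau)\rho(z)+\tau\rho(z')+2L\tau\,\Omega(|z-z'|). \tag{A.2}$$

**Lemma A1**

Let $\rho\ge0$ be $L$-semiconvex. Suppose that $\rho(b)=0$, $|b-y|\le\kappa\rho(y)$, and $4\kappa L\,\omega(|b-y|)\le1$. Then for each $\theta\ge0$, the segment from $y$ to $b$ contains a point with $\rho\le\theta$ at distance at most $2\kappa(\rho(y)-\theta)_+$ from $y$.

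*Proof.* Assume $\rho(y)>\theta$. By (A.2), $\rho(y+\tau(b-y))\le(1-\tau/2)\rho(y)$. Take $\tau=2(\rho(y)-\theta)/\rho(y)$ if this is at most 1, and take the point $b$ otherwise. Q.E.D.

**Theorem A2**

Given $n,m,\omega$ and $L\ge1$, there are $\varepsilon>0$ and $M$ with the following property. Let $B\subset E^m$ be an open ball, and let $\rho\ge0$ be $L$-semiconvex on $E^n\times B$. Let $\beta:B\to[0,\varepsilon]$ vanish outside $\frac12B$, with $\|\beta\|\le L$. Suppose that for each $p\in B$:

(i) $\rho(0,p)\le\beta(p)$;

(ii) if $|y|\le2\beta(p)$, there is $y'$ with $\rho(y',p)=0$ and $|y'-y|\le\rho(y,p)$.

Then there is $\sigma:B\to E^n$ with

$$\rho(\sigma(p),p)=0,\qquad|\sigma(p)|\le2\beta(p),\qquad\|\sigma\|\le M .$$

*Proof.* We use induction on $n$. For $n=0$, (ii) says that $\rho=0$.

Let $n\ge1$. Where the zero set has positive diameter, we shall cut it across its longest direction and apply the induction hypothesis in the cutting hyperplane.

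Constants $C$ depend only on $n,m,\omega,L$. A number $\lambda>0$ will be chosen small in terms of these. Constants $C'$ may also depend on $\lambda$. The number $\varepsilon$ is chosen last.

*Step 1. Confining the zeros.* Let

$$S(p)=\{y\mid\rho(y,p)=0,\ |y|\le2\beta(p)\}.$$

Fix $p$ and omit it from the notation. By (i) and (ii), there is a zero $a$ of $\rho$ with $|a|\le\beta$.

Let $|y|\le2\beta$ and $\delta=\rho(y)>0$; then $\delta\le C\varepsilon$. Take $y'$ from (ii), and put

$$y''=(1-\tau)y'+\tau a,\qquad\tau=\delta/(\beta+\delta).$$

Then $|y''|\le2\beta$ and $|y''-y|\le4\delta$. By (A.2), $\rho(y'')\le6L\delta\,\omega(C\varepsilon)\le\delta/2$. Iteration gives $\operatorname{dist}(y,S(p))\le8\rho(y)$.

For arbitrary $y$, first project onto the ball of radius $2\beta$. It follows that

$$\rho_1(y,p)=(9+8L)\max\{\rho(y,p),\ |y|-2\beta(p)\}$$

is $C$-semiconvex, has the zero sets $S(p)$, and satisfies

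$$\operatorname{dist}(y,S(p))\le\rho_1(y,p)\quad\text{on all of }E^n\times B. \tag{A.3}$$

In particular, $S$ is $C$-Lipschitz in the Hausdorff metric.

Put $w(p)=\operatorname{diam}S(p)\le4\varepsilon$. Define the length $h(p)$ by

$$w(p)=16L\,\Omega(h(p)),$$

and let $O$ be the open set where $h>0$. Let $R$ be the radius of $B$. Both $\beta$ and $D\beta$ vanish outside $\frac12B$, so $\beta\le L\Omega(R/2)$. Hence $O\subset\frac12B$ and $h\le R/4$. For small $\varepsilon$ we also have $w\le h$.

*Step 2. Affine approximation.* We claim that for each $p\in B$ there is a matrix $D_p$, with $|D_p|\le C$, such that

$$|y'-y-D_pv|\le C\big(w(p)+\Omega(|v|)\big) \tag{A.4}$$

whenever $p+v\in B$, $y\in S(p)$ and $y'\in S(p+v)$.

It suffices to treat one $y\in S(p)$. Let $t=h(p)$ if $p\in O$, and let $t>0$ be small otherwise. Write $u(v)$ for an arbitrary element of $S(p+v)-y$, so that $|u(v)|\le t+C|v|$. If a convex combination $\sum\tau_iv_i$ is zero and all $|v_i|\le t$, then (A.1) and (A.3) give

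$$\Big|\sum\tau_iu(v_i)\Big|\le w(p)+C\Omega(t)\le C\Omega(t).$$

Fix choices of $u(\pm te_k)$ for the coordinate vectors $e_k$, and define $De_k=u(te_k)/t$. The pair $\pm te_k$ shows that $|u(-te_k)+tDe_k|\le C\Omega(t)$.

For $|v|\le t$, combine $v$ with the vectors $-\operatorname{sgn}(v\cdot e_k)\,te_k$, using weights proportional to $1$ and $|v\cdot e_k|/t$. This gives $|u(v)-Dv|\le C\Omega(t)$.

For $|v|>t$, put $v'=-tv/|v|$ and $\tau=t/(t+|v|)$, so that $\tau v+(1-\tau)v'=0$. By (A.2) and (A.3),

$$|\tau u(v)+(1-\tau)u(v')|\le w(p)+C\tau\,\Omega(|v|).$$

Using the estimate already proved for $v'$,

$$|u(v)-Dv|\le C\Omega(t)/\tau+C\Omega(|v|)\le C\Omega(|v|).$$

This proves (A.4) on $O$. Off $O$, let $t\to0$ and take a limit point of the matrices $D$.

We need two consequences. First, (A.4) bounds $w(p+v)$, and so

$$h(p')\le C\big(h(p)+|p-p'|\big). \tag{A.5}$$

Second, for $0<\tau\le1$,

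$$\rho_1(y+D_pv,\ p+v)\le C\tau\,w(p)\quad\text{if }y\in S(p),\ |v|\le\tau h(p). \tag{A.6}$$

To see this, take $y'\in S(p+v/\tau)$. By (A.2), $\rho_1((1-\tau)y+\tau y',\,p+v)\le C\tau w(p)$. By (A.4), the point $(1-\tau)y+\tau y'$ is within $C\tau w(p)$ of $y+D_pv$.

*Step 3. An approximate solution.* By (A.5), for small $\lambda$ the numbers $h(p)$ and $h(p')$ agree within a factor $C$ whenever $|p-p'|\le2\lambda\max(h(p),h(p'))$.

Take a maximal disjoint family of balls with centers $p_j\in O$ and radii $c\lambda h_j$. Here $h_j=h(p_j)$, and $c$ is a small constant independent of $\lambda$. Let $B_j\subset O$ be the open ball about $p_j$ of radius $\lambda h_j$, and put $w_j=w(p_j)$. Maximality and a comparison of volumes give the usual properties of a Whitney covering:

- The balls $\frac14B_j$ cover $O$.
- Each $B_j$ meets fewer than $N$ others, with $N\le C$.
- On $B_j$ and the balls meeting it, $h$ and $w$ vary by at most a factor $C$.

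Let $\chi_j$ be translates and dilates of a fixed smooth function with values in $[0,1]$, equal to 1 on $\frac14B_j$ and to 0 outside $\frac12B_j$. Let $c_j$ be the centroid of the convex hull of $S(p_j)$, taken in its affine hull. On $O$ define

$$A_j(p)=c_j+D_{p_j}(p-p_j),\qquad\sigma_0=\sum\chi_jA_j\Big/\sum\chi_j .$$

If $B_i$ meets $B_j$, then (A.4) shows that $|A_i-A_j|\le Cw_j$ on the ball of radius $h_j$ about $p_j$. Hence $|D_{p_i}-D_{p_j}|\le C\omega(h_j)$. So on $B_j$, the first derivatives of $\sigma_0-A_j$ are bounded by $C'\omega(h_j)$, and the second by $C'\omega(h_j)/h_j$. By concavity of $\omega$, $\|\sigma_0\|\le C'$ on each $B_j$.

Apply (A.6) with $\tau=\lambda$, and then (A.1) twice, first to form the centroids and then to form $\sigma_0$. Once $\omega(C\varepsilon)\le\lambda$, we obtain a constant $C_1\le C$ with

$$\rho_1(\sigma_0(p),p)\le C_1\lambda w_j,\qquad p\in B_j. \tag{A.7}$$

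Let $\nu_j$ be a unit vector along a diameter of $S(p_j)$. We claim that for both signs,

$$\max_{y\in S(p)}\ \pm\nu_j\cdot(y-\sigma_0(p))\ge\frac{w_j}{2n+2},\qquad p\in B_j. \tag{A.8}$$

Suppose $p\in B_i\cap B_j$. By (A.6) at $p_j$ and (A.3), the width of $S(p_i)$ in the direction $\nu_j$ is at least $(1-C\lambda)w_j$. A theorem of Minkowski (Ref. 16) says that the centroid of a convex body of dimension at most $n$ is separated from each supporting hyperplane by at least $1/(n+1)$ of the corresponding width. Using (A.6) at $p_i$, we conclude that

$$\max_{y\in S(p)}\ \pm\nu_j\cdot(y-A_i(p))\ge\frac{w_j}{n+1}-C\lambda w_j .$$

Averaging over $i$ gives (A.8) for small $\lambda$.

*Step 4. Removing the error.* We first obtain an error bound within a hyperplane. Let $p\in B_j$, and let $H$ be a hyperplane perpendicular to $\nu_j$, at distance at most $w_j/(4n+4)$ from $\sigma_0(p)$. Take $y\in H$, and put $\delta=\rho_1(y,p)$.

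By (A.3), there is $y'\in S(p)$ within $\delta$ of $y$. By (A.8), there is $a\in S(p)$ on the other side of $H$, at distance at least $w_j/(4n+4)$ from it. The segment from $y'$ to $a$ meets $H$ at a point $y''=(1-\tau)y'+\tau a$, with $\tau\le C\delta/w_j$. Since $|y'-a|\le w(p)\le Cw_j$, we have

$$|y''-y|\le C\delta,\qquad\rho_1(y'',p)\le C\delta\,\omega(4\varepsilon)\le\delta/2 .$$

Iteration gives a constant $\Lambda\le C$ such that

$$\operatorname{dist}(y,S(p)\cap H)\le\tfrac12\Lambda\,\rho_1(y,p),\qquad y\in H. \tag{A.9}$$

Divide the balls into classes $1,\dots,N$, each consisting of disjoint balls. Put $\beta_j=C_1\lambda w_j\chi_j$. Let $\theta_l$ be the sum of the $\beta_j$ over classes greater than $l$. Then $\theta_N=0$, and by (A.7), $\rho_1(\sigma_0(p),p)\le\theta_0(p)$ on $O$. On $B_j$ we have $\theta_0\le C\lambda w_j$ and $\|\beta_j\|,\|\theta_l\|\le C'$. Now fix $\lambda$, so small that in addition

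$$2\Lambda\theta_0\le w_j/(4n+4)\quad\text{on each }B_j. \tag{A.10}$$

We construct $\sigma_1,\dots,\sigma_N$ on $O$ so that

$$\rho_1(\sigma_l(p),p)\le\theta_l(p),\qquad|\sigma_l-\sigma_0|\le2\Lambda(\theta_0-\theta_l),\qquad\|\sigma_l\|\le C'\text{ on each }B_j. \tag{A.11}$$

Suppose $\sigma_{l-1}$ has been found. For $j$ in class $l$, $p\in B_j$, and $x\perp\nu_j$, put

$$\rho^j(x,p)=\Lambda\big(\rho_1(\sigma_{l-1}(p)+x,\ p)-\theta_l(p)\big)_+ .$$

This is a $C'$-semiconvex function with $n-1$ unknowns. We check the hypotheses of the theorem for it on $B_j$, with $\Lambda\beta_j$ in the role of $\beta$.

Hypothesis (i) holds because $\theta_{l-1}=\theta_l+\beta_j$ on $B_j$. For (ii), (A.10) and (A.11) allow us to use (A.9) on the hyperplane through $\sigma_{l-1}(p)$. If $|x|\le2\Lambda\beta_j(p)$, the distance in (A.9) at $y=\sigma_{l-1}(p)+x$ is at most $C\varepsilon$. Lemma A1, with $\kappa=\Lambda/2$ and $\theta=\theta_l(p)$, then gives (ii). Finally, $\Lambda\beta_j\le C\varepsilon$, which is below the threshold for $n-1$ unknowns when $\varepsilon$ is small.

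The induction hypothesis supplies $x_j$ with

$$\rho^j(x_j(p),p)=0,\qquad|x_j|\le2\Lambda\beta_j,\qquad\|x_j\|\le C'.$$

It vanishes outside $\frac12B_j$, and so extends by zero with the same bound. Adding the $x_j$ of class $l$ to $\sigma_{l-1}$ gives a map $\sigma_l$ satisfying (A.11).

There are only $N$ stages, and the bounds at each stage do not depend on $\varepsilon$. So one choice of $\varepsilon$ serves for all of them.

*Step 5. The points where $S(p)$ collapses.* Let $\sigma=\sigma_N$ on $O$. Off $O$, let $\sigma(p)$ be the single point of $S(p)$. Then $\sigma(p)\in S(p)$ throughout $B$, and it remains to bound $\|\sigma\|$.

We claim that for each $p$ there is a matrix $G_p$, with $|G_p|\le C'$, such that

$$|\sigma(p+v)-\sigma(p)-G_pv|\le C'\Omega(|v|)\quad\text{whenever }p+v\in B. \tag{A.12}$$

For $p\notin O$, this is (A.4). For $p\in\frac14B_j$, take $G_p=D\sigma(p)$. Then (A.12) holds for $|v|\le\lambda h_j/2$, by (A.11). Comparison with (A.4) on the sphere $|v|=\lambda h_j/2$ gives $|G_p-D_p|\le C'\omega(h_j)$. For larger $v$, both $w(p)$ and $|v|\,\omega(h_j)$ are at most $C'\Omega(|v|)$, so (A.12) follows from (A.4).

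Thus $\sigma$ is differentiable, with $D\sigma(p)=G_p$. Let $p,p'\in B$ be at distance $d$. The points of $B$ within distance $d$ of $p$ include a ball of radius $d/2$. On that ball, (A.12) shows that the affine approximations at $p$ and $p'$ differ by at most $C'\Omega(d)$. Hence $|G_p-G_{p'}|\le C'\omega(d)$. Q.E.D.
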